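# Exact sampling from the posterior of a deep linear network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponent in the running time of Bayesian inference for deep linear networks with Gaussian priors and Gaussian noise. Let $r$ be the width of the narrowest layer, and let $N$ bound the dimensions of the network and the size and norm of the data. For every fixed depth and every data set, we draw an exact posterior sample in expected time $N^{O(r^2)}$, and we approximate the model evidence deterministically in the same time. Under the exponential time hypothesis, both tasks require time $N^{\Omega(r^2)}$, even with very coarse accuracy.

The same bounds hold for Bayesian reduced-rank regression and for Bayesian PCA with heteroscedastic noise.

## 1 Introduction

A Bayesian treatment of a neural network calls for two computations: drawing weights from the posterior, and evaluating the evidence. Deep linear networks are the standard model in which both are studied. Their posteriors are not log-concave, yet exact formulas are available when there are few outputs [HZ23, BGI+25].

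These formulas do not say whether inference is tractable in general, because they involve integrals whose dimension grows quadratically with the number of outputs. We show that the running time is governed by the narrowest layer, wherever in the network it lies. One narrow layer gives a polynomial-time algorithm for arbitrary data, and the best possible degree of that polynomial is quadratic in the layer's width.

Consider a network of depth $L\ge2$ with widths $d_0,\dots,d_L$ and weights $W_l\in\mathbb R^{d_l\times d_{l-1}}$. Under the prior, the entries of $W_l$ are independent $\mathcal N(0,1/d_{l-1})$ variables. Given $X\in\mathbb R^{d_0\times n}$ and $Y\in\mathbb R^{d_L\times n}$, the loss, the evidence and the posterior are
$$
\ell(W)=\tfrac12\|W_L\cdots W_1X-Y\|_F^2,\qquad Z=\mathbb E_{\rm prior}\,e^{-\ell(W)},\qquad \pi(dW)=Z^{-1}e^{-\ell(W)}\,{\rm prior}(dW).
$$
Other prior and noise variances amount to rescaling $X$ and $Y$. Put $r=\min_l d_l$, and let $N\ge 2$ be the least integer bounding $n$, all the $d_l$, $\|X\|_F$ and $\|Y\|_F$. The depth is fixed throughout. Implicit constants may depend on $L$ but never on $r$.

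**Theorem 1.1.** *For all $X$ and $Y$, Algorithm 1 returns an exact sample from $\pi$ after an expected $N^{O(r^2)}$ operations on real numbers. Moreover, $Z$ can be approximated deterministically within a factor $1\pm\varepsilon$ in time $(N/\varepsilon)^{O(r^2)}$.*

The matching lower bound applies to a much easier task. Call a randomized algorithm a *weak sampler* if its output can be coupled with a sample from $\pi$ so that, with probability at least $1/2$, no weight differs by more than $1$. Any sampler with total variation error at most $1/2$ qualifies. We write ETH for the exponential time hypothesis for randomized algorithms.

**Theorem 1.2.** *Assume ETH. For every $L\ge2$ there are $c>0$ and $r_0$ such that the following holds for each $r\ge r_0$. On networks whose hidden widths all equal $r$, no weak sampler and no algorithm approximating $Z$ within a factor $2$ runs in expected time $O(N^{cr^2})$. This holds even if $X$ is diagonal with two distinct diagonal entries.*

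When $r$ is part of the input, the same reduction shows that a polynomial-time weak sampler would imply $\mathrm{NP}=\mathrm{RP}$. From depth three on, it also gives a dichotomy over architectures.

**Corollary 1.3.** *Let $L\ge3$. Let the hidden widths be nondecreasing, polynomially bounded, polynomial-time computable functions of the number of outputs. If one of them is bounded, then $\pi$ can be sampled exactly in expected polynomial time. Otherwise, assuming ETH, there is no polynomial-time weak sampler.*

The exponent $r^2$ may be unexpected. The product $W_L\cdots W_1$ has only $r$ nonzero singular values, and minimizing $\ell$ alone takes a single singular value decomposition. Both proofs identify the relevant quantities as the inner products among $r$ vectors. The algorithm uses the fact that the loss depends on the high-dimensional weights only through $O(r^2)$ such inner products. The lower bound shows that each of the $\binom r2$ orthogonality relations between singular vectors can encode a separate quadratic equation.

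### 1.1 Related work

We begin with Bayesian networks and matrix models, and then turn to the techniques we use.

Li and Sompolinsky [LS21] analyze Bayesian deep linear networks in a proportional limit. Hanin and Zlokapa [HZ23] give exact formulas for one output and zero noise. For several outputs the posterior is a mixture of Gaussians [ZP21, BGI+25]. The representation of Bassetti et al. [BGI+25] assumes hidden layers wider than the output, and mixes over $L-1$ matrices of size $d_L\times d_L$. Our change of variables is a version of theirs, started from the narrowest layer. When that layer is hidden, the number of remaining variables still grows with $N$, so direct quadrature takes exponential time. Sampling guarantees for nonlinear networks [MB24, TJB26] concern heavily overparametrized models.

Moitra and Risteski [MR20] analyze Langevin dynamics for low-rank matrix posteriors with a planted signal and small noise. Ge, Lee, Lu and Risteski [GLLR21] sample exactly from the Bingham distribution, which covers a rank-one model at every noise level. Leake, McSwiggen and Vishnoi [LMV21] sample log-linear densities on unitary orbits. To our knowledge, no polynomial-time sampler for $\pi$ was known for arbitrary data, even when $L=r=2$.

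On the optimization side, training a layered linear network without regularization is reduced-rank regression (see [BGR23]). The regularized landscape is understood for orthogonal inputs [CJW25]. General quadratic optimization over orthonormal frames is NP-hard [LLT25], and systems of $p$ quadratic equations in $d$ variables can be decided in time $d^{O(p)}$ [GP05]. None of these results gives the exponent for our problem.

Our sampler uses the scheme of [GLLR21]: replace an exponential by a high power of a polynomial, draw from it one coordinate at a time, and correct by rejection. That paper treats one diagonal quadratic form on a sphere. We need many noncommuting forms and an unbounded domain. We compute their joint moments from a determinantal generating function, as in Barvinok [Bar93]; see also [Kan08]. The first step of our lower bound groups variables and clauses as Pătraşcu and Williams [PW10] do for $k$-SUM. The main new step is Lemma 3.2.

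### 1.2 Application to low-rank regression and heteroscedastic PCA

The case $L=2$ is Bayesian reduced-rank regression with known noise variance, a model usually fitted by Gibbs sampling [Gew96]. It includes the posterior of a rank-$r$ update $W_0+W_2W_1$ to a frozen linear layer $W_0$: replace $Y$ by $Y-W_0X$.

In heteroscedastic PCA [HGBF21], one observes $y_j=Uv_j+\sigma_j\xi_j$, where $U$ has $r$ columns, the $v_j$ are Gaussian, and $\xi_j\sim\mathcal N(0,I)$. Suppose that the $\sigma_j$ are known and that $U$ has a Gaussian prior. Up to a choice of units, the posterior is $\pi$ with $L=2$, with $X=\operatorname{diag}(1/\sigma_j)$, and with columns $y_j/\sigma_j$ in $Y$. Theorem 1.1 therefore applies with any number of noise levels. Theorem 1.2 shows that its exponent is optimal already for two.

## 2 Algorithm based on moments of quadratic forms

---

**Algorithm 1: Sampling the posterior of a deep linear network**

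**Input:** widths $d_0,\dots,d_L$ and data $X,Y$. **Output:** a sample from $\pi$.

1. Pass to the variables $z$ of Lemma 2.1. Define $v,g_1,g_2$ by (2) and (3), with $\varepsilon=1$.
2. Compute $I_1=\int g_1\,d\nu$ (Lemma 2.3) and $I_2=\int g_2\,d\nu$ (Lemma 2.2).
3. **Repeat** until a proposal is accepted:
   - With probability $eI_1/(eI_1+I_2)$, draw $z$ from the law proportional to $g_1\nu$, one coordinate at a time (Lemmas 2.3 and 2.4).
   - Otherwise, draw $z'$ from the prior and set $z=\sqrt2\,z'$.
   - Accept $z$ with probability $e^{-v(z)}/(e\,g_1(z)+g_2(z))$.
4. Draw the auxiliary variable $\omega$ of Lemma 2.1 and **return** $W(z,\omega)$.

---

Exact sampling from a continuous law requires a real-number model. We charge unit cost for arithmetic, comparisons, elementary functions, and uniform or Gaussian random numbers. The approximation of $Z$ also runs on a Turing machine, with an extra factor polynomial in the bit length of the data.

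The proof of Theorem 1.1 has three parts.

1. We rewrite the loss as a polynomial in $O(r^2)$ scalar variables and $O(r^2)$ quadratic forms.
2. We bound the posterior density by a polynomial on a ball plus a Gaussian tail, losing a constant factor in total mass.
3. We compute the conditional marginals of the polynomial part and sample from them exactly.

**Change of variables.** The first lemma is the only place where the architecture enters.

**Lemma 2.1.** *The prior is the law of $W(z,\omega)$, where $z=(a,\theta)$ and $\omega$ are independent. Both can be drawn, and $W$ can be computed from them, in time $\operatorname{poly}(N)$. Furthermore:*

1. *The coordinates of $z$ are independent, and $z_i$ has density proportional to $|x|^{\kappa_i}e^{-x^2/2}$ for an integer $0\le\kappa_i\le N$. The vector $a$ has at most $Lr^2$ coordinates. The vector $\theta$ is standard Gaussian, with at most $2Nr$ coordinates.*
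2. *The loss depends only on $z$ and has degree at most $2L$ in $z$. It equals $\Phi(a,q_1(\theta),\dots,q_{3r^2}(\theta))$ for explicit polynomials $q_j$ of degree at most $2$ and $\Phi$ of degree at most $2L$.*
3. *We have $0\le\ell(z)\le N^2(1+\|z\|)^{2L}$ and $\mathbb E\,\ell\le N^3$.*

*Proof.* For $d\ge r$, the Bartlett decomposition [Mui82] writes a standard Gaussian $d\times r$ matrix as $OT$. Here $O$ is a uniformly random matrix with orthonormal columns, and $T$ is an independent upper triangular matrix with independent entries. The entries above the diagonal are standard Gaussian, and $T_{ii}\sim\chi_{d-i+1}$. Multiply each column of $O$ and the matching row of $T$ by a common random sign. Then $T_{ii}$ has density proportional to $|x|^{d-i}e^{-x^2/2}$.

Choose $b$ with $d_b=r$ and put $O_b=I_r$. For $b<l<L$, take independent Bartlett pairs $(O_l,T_l)$ with $d=d_l$, and set
$$
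W_l=d_{l-1}^{-1/2}\Big(O_lT_lO_{l-1}^\top+\Xi_l\,(I-O_{l-1}O_{l-1}^\top)\Big),
$$
where the $\Xi_l$ are independent standard Gaussian matrices. If $b<L$, define $W_L$ in the same way, with a standard Gaussian $d_L\times r$ matrix $G$ in place of $O_LT_L$.

Given all earlier choices, $W_l$ has its prior law. So these layers are independent and correctly distributed. Their product is a scalar multiple of $GT_{L-1}\cdots T_{b+1}$. Apply the same construction to $W_b^\top,\dots,W_1^\top$. This gives
$$
W_L\cdots W_1=c\,GTG',\qquad c=(d_0\cdots d_{L-1})^{-1/2},
$$
where $T$ is a product of triangular $r\times r$ matrices and $G'$ is a standard Gaussian $r\times d_0$ matrix. We read $G=I$ if $b=L$, and $G'=I$ if $b=0$.

Let $a$ list the entries of the triangular factors, let $\theta$ list the random entries of $G$ and $G'$, and let $\omega$ contain everything else. Then
$$
\ell=\tfrac{c^2}2\operatorname{Tr}\!\big(T^\top[G^\top G]\,T\,[G'XX^\top G'^\top]\big)-c\operatorname{Tr}\!\big(T^\top[G^\top YX^\top G'^\top]\big)+\tfrac12\|Y\|_F^2. \tag{1}
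$$
The $q_j$ are the entries of the three bracketed $r\times r$ matrices.

The product $GTG'$ has $L$ random factors, each of norm at most $\|z\|$. This gives the pointwise bound. Finally, $\mathbb E\,\ell=\frac12\big(\frac{d_L}{d_0}\|X\|_F^2+\|Y\|_F^2\big)\le N^3$. ∎

Since the loss does not involve $\omega$, it suffices to sample the posterior of $z$. Let $\nu$ be the multiple of $\prod_i|z_i|^{\kappa_i}\,dz$ that gives the unit ball mass $1$. It is homogeneous of degree $D=\sum_i(\kappa_i+1)=O(N^3)$, so
$$
\int e^{-\|z\|^2/2}\,d\nu=c_D:=2^{D/2}\,\Gamma(D/2+1).
$$
The posterior of $z$ is proportional to $e^{-v}\nu$, where
$$
v(z)=\ell(z)+\tfrac12\|z\|^2,\qquad \int e^{-v}\,d\nu=c_DZ\ge c_De^{-N^3}. \tag{2}
$$
The last step is Jensen's inequality.

**An envelope for the posterior.** The loss has heavy tails under the prior, so we use the polynomial approximation only inside a ball. For $0<\varepsilon\le1$, set
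$$
R=\big\lceil(2D+4N^3+4/\varepsilon)^{1/2}\big\rceil,\qquad H=2N^2(1+R)^{2L},\qquad J=\lceil H^2/\varepsilon\rceil,
$$
$$
g_1(z)=\Big(1-\frac{v(z)}J\Big)^J\mathbf 1\{\|z\|\le R\},\qquad g_2(z)=e^{-(R^2+\|z\|^2)/4}. \tag{3}
$$
Note that $J=(N/\varepsilon)^{O(1)}$.

**Lemma 2.2.** *We have $0\le g_1\le e^{-v}\le e^\varepsilon g_1+g_2$ everywhere, and*
$$
\int g_2\,d\nu=2^{D/2}e^{-R^2/4}c_D\le\varepsilon\,c_DZ .
$$

*Proof.* On the ball, $0\le v\le H$, and so $v/J\le1/2$. For $0\le x\le 1/2$ we have $-x-x^2\le\log(1-x)\le-x$. Hence $e^{-v-\varepsilon}\le g_1\le e^{-v}$ on the ball. Outside it, $e^{-v}\le e^{-\|z\|^2/2}\le g_2$.

The value of the integral follows from homogeneity. It is at most $(2/e)^{D/2}e^{-N^3}e^{-1/\varepsilon}c_D$, and (2) gives the claim. ∎

**Sampling from the polynomial part.** We next compute the conditional marginals of $g_1\nu$. Put $K=2LJ$.

**Lemma 2.3.** *Fix $z_1,\dots,z_{i-1}$. Let $\rho^2=R^2-\sum_{j<i}z_j^2>0$ and $D'=\sum_{j>i}(\kappa_j+1)$. Under $g_1\nu$, the conditional density of $z_i$ is proportional to*
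$$
f(x)=|x|^{\kappa_i}(\rho^2-x^2)^{D'/2}F(x),\qquad |x|\le\rho,
$$
*where $F$ is a polynomial of degree at most $K$. Both $F$ and $\int g_1\,d\nu$ can be computed in time $(N/\varepsilon)^{O(r^2)}$.*

*Proof.* Let $P=(1-v/J)^J$, a polynomial of degree at most $K$ in $z$. Let $y$ denote the coordinates after the $i$th, drawn from their prior. Write
$$
\mathbb E\,P(z_1,\dots,z_{i-1},x,\lambda y)=\sum_{j=0}^KP_j(x)\lambda^j. \tag{4}
$$
Thus $P_j(x)$ is the prior mean of the part of $P$ that is homogeneous of degree $j$ in $y$. It has degree at most $K-j$. Parts of odd degree integrate to zero, both under the prior and over centered balls.

Compare the prior of $y$ with the measure $\prod_{j>i}|z_j|^{\kappa_j}\,dy$ on a ball of radius $t$, whose mass is proportional to $t^{D'}$. After normalization, both give the direction of $y$ the same law and make it independent of $\|y\|$. For even $j$, the mean of $\|y\|^j$ is $D'(D'+2)\cdots(D'+j-2)$ under the first and $t^jD'/(D'+j)$ under the second. Taking $t^2=\rho^2-x^2$ gives the stated density, with
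$$
F(x)=\sum_{j\text{ even}}\frac{P_j(x)\,(\rho^2-x^2)^{j/2}}{(D'+2)(D'+4)\cdots(D'+j)}.
$$
For the last coordinate, only $j=0$ occurs. The same calculation with $y=z$ and $t=R$ gives $\int g_1\,d\nu$.

It remains to compute (4). By interpolation, it is enough to evaluate it at $(K+1)^2$ integer pairs $(x,\lambda)$. By Lemma 2.1, $P$ is a polynomial of degree at most $K$ in $a$, $q_1,\dots,q_{3r^2}$ and $q_0=\|\theta\|^2$. These are at most $(L+4)r^2$ quantities, so we can expand $P$ into monomials in them in time $K^{O(r^2)}$.

By independence, the mean of each monomial is a product of two factors. The first involves the remaining coordinates of $a$. Their odd moments vanish, and $\mathbb E z_j^{2s}=(\kappa_j+1)(\kappa_j+3)\cdots(\kappa_j+2s-1)$. The second is a joint moment of $3r^2+1$ polynomials of degree at most $2$ in the remaining Gaussian coordinates. Lemma A.1 computes all such moments in time $\operatorname{poly}(N)K^{O(r^2)}$. ∎

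The square of $f$ is a polynomial of degree at most $2(D+K)$. This is enough to sample from $f$ exactly, without inverting its distribution function.

**Lemma 2.4.** *Let $f\ge0$ on $[-1,1]$, and suppose that $f^2$ is a given nonzero polynomial of degree at most $k$, where $k\ge1$. Then the density proportional to $f$ can be sampled exactly in expected time $\operatorname{poly}(k)$.*

*Proof.* Let $f_*=\max f$. Markov's inequality for polynomials gives $|(f^2)'|\le k^2f_*^2$. So $f^2\ge f_*^2/2$ on an interval of length $1/(2k^2)$. The computable number $b=(4k^2\int_{-1}^1f^2)^{1/2}$ therefore lies in $[f_*,\sqrt8\,kf_*]$.

Propose a uniform $x$ and accept it with probability $f(x)/b$. The acceptance probability is at least $\frac1{4k^2}\cdot\frac{f_*}{\sqrt2\,b}\ge\frac1{16k^3}$. ∎

*Proof of Theorem 1.1.* Take $\varepsilon=1$. Lemmas 2.3 and 2.4 sample the law proportional to $g_1\nu$ in expected time $N^{O(r^2)}$. By homogeneity, $\sqrt2\,z'$ has law proportional to $g_2\nu$. So each proposal in Algorithm 1 has law proportional to $(eg_1+g_2)\nu$.

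By Lemma 2.2, the acceptance ratio is at most $1$, and a proposal is accepted with probability
$$
\frac{c_DZ}{eI_1+I_2}\ge\frac1{e+1}.
$$
The accepted point has law proportional to $e^{-v}\nu$, and hence $W(z,\omega)\sim\pi$.

For general $\varepsilon$, integrating Lemma 2.2 gives
$$
(1-\varepsilon)e^{-\varepsilon}Z\le c_D^{-1}\int g_1\,d\nu\le Z,
$$
and Lemma 2.3 computes the integral. Running this with $\varepsilon/2$ gives the required accuracy. For rational data, the integral is computed exactly in $\mathbb Q(c)$, where $c^2$ is rational. The computation consists of expansions of degree $(N/\varepsilon)^{O(1)}$ and interpolation at integers, so all numbers have polynomial bit length. ∎

## 3 Lower bound based on systems of quadratic equations

Consider formulas with at most $p$ variables and at most $p$ clauses of three literals each. Call a formula *solvable* if some assignment makes exactly one literal true in every clause. There is a linear-size reduction from 3-SAT to this problem [Sch78]. Together with the sparsification lemma [IPZ01], ETH therefore gives a constant $c_0>0$ such that no bounded-error randomized algorithm decides solvability in time $O(2^{c_0p})$.

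Our reduction runs on a Turing machine. Applied to a real-number sampler, it gives a satisfiability algorithm in the real-number model, and ETH should then be read in that model.

Fix a formula and an integer $r\ge4$. Notation in this section is independent of Section 2. Set
$$
k=\Big\lfloor\tfrac14\Big(\tbinom r2-1\Big)\Big\rfloor\ge\frac{r^2}{16},\qquad K=2^{\lceil p/k\rceil},\qquad M=rK.
$$
The degrees of the polynomials written $\operatorname{poly}(\cdot)$ depend only on $L$. The reduction has four parts.

1. We encode the formula in $\binom r2$ quadratic equations.
2. We encode these equations in the orthogonality of $r$ vectors.
3. We realize those vectors as singular vectors of the most probable network.
4. We scale the data so that the posterior concentrates.

**From formulas to quadratic equations.**

**Lemma 3.1.** *In time $\operatorname{poly}(M)$ one can construct symmetric $d\times d$ matrices $C_{ij}=C_{ji}$, for $i\ne j$ in $[r]$, and a number $\delta\in[1/\operatorname{poly}(M),1]$. They satisfy $\frac12I\preceq C_{ij}\preceq\frac32I$, and:*

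1. *If the formula is solvable, some $w$ has $w^\top C_{ij}w=1$ for all $i\neq j$.*
2. *If some $w$ has $|w^\top C_{ij}w-1|\le\delta$ for all $i\neq j$, the formula is solvable.*

*Proof.* After adding unused variables, split the variables into $k$ groups of size $\lceil p/k\rceil$. Number the assignments of each group by $t\in[K]$. Split the clauses into $k$ groups of at most the same size.

Define an integer $c_{itj}<K^2$ with one base-4 digit for each clause in group $j$. The digit counts the literals of that clause made true by assignment $t$ to variable group $i$. Let $c_j$ have all these digits equal to $1$. No carries occur, so $(t_1,\dots,t_k)$ solves the formula if and only if $\sum_ic_{it_ij}=c_j$ for all $j$.

In the variables $w=(h,(y_i),(z_{it}))$, consider the $4k$ quadratic forms
$$
\sum_tz_{it}^2-h^2,\qquad\sum_ttz_{it}^2-hy_i,\qquad\sum_tt^2z_{it}^2-y_i^2,\qquad\sum_{i,t}c_{itj}z_{it}^2-c_jh^2. \tag{5}
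$$
Their matrices have norm at most $K^2$. A solution of the formula gives the common zero $h=1$, $y_i=t_i$, $z_{it}=\mathbf 1\{t=t_i\}$.

Conversely, suppose that all the forms are at most $\delta_0=1/(400k^2K^6)$ in absolute value at some unit vector. The first and third families give $1\le2kK^2(h^2+\delta_0)$, so $h^2\ge1/(4kK^2)$. Rescale so that $h=1$. The forms are now at most $\delta_1=1/(100kK^4)$ in absolute value, and $|y_i|\le2K$. The first three families give
$$
\sum_t(t-y_i)^2z_{it}^2\le(1+|y_i|)^2\delta_1\le9K^2\delta_1.
$$
Let $t_i\in[K]$ be nearest to $y_i$. Then $\sum_{t\ne t_i}z_{it}^2\le36K^2\delta_1$ and $|z_{it_i}^2-1|\le37K^2\delta_1$. The fourth family now gives
$$
\Big|\sum_ic_{it_ij}-c_j\Big|\le74kK^4\delta_1<1 .
$$
The left side is an integer, so the formula is solvable.

Assign the matrices $Q$ of the forms (5) to distinct pairs $\{i,j\}$, and put $C_{ij}=I+Q/(2K^2)$. At least one pair is left over. Put $C_{ij}=I$ for all such pairs. A common zero of unit length proves part 1. For part 2, take $\delta=\delta_0/(8K^2)$. The hypothesis gives $\|w\|^2\ge1/2$ and $|w^\top Qw|\le\delta_0/2$ for every $Q$, so the argument above applies to $w/\|w\|$. ∎

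**From equations to orthonormal frames.** We give each of $r$ vectors its own copy $w_i$ of the unknown. Orthogonality will impose $w_i^\top C_{ij}w_j=1$. Under these constraints, the separable cost $\sum_i\sum_{j\ne i}w_i^\top C_{ij}w_i$ equals
$$
r(r-1)+\sum_{i<j}(w_i-w_j)^\top C_{ij}(w_i-w_j).
$$
It reaches $r(r-1)$ only if all the copies agree.

**Lemma 3.2.** *There are symmetric $m\times m$ matrices $A,B$, with $m=r(d+1)$, and numbers $a\ge1$ and $\varepsilon>0$, such that $\|A\|\le a$, $\|B\|\le a^2$ and $a,1/\varepsilon\le\operatorname{poly}(M)$, and the following holds. For a unit vector $u$ and $\tau\in\mathbb R$, define*
$$
\operatorname{cost}(u,\tau)=\tau^2-2\tau\,u^\top Au+u^\top Bu.
$$
*Put $\gamma=r(r-1)\varepsilon^2$ and $\mu=1/100$. Then the cost is nonnegative, $\gamma+\varepsilon^3\le\mu$, and:*

1. *If the formula is solvable, there are orthonormal $u_1,\dots,u_r$ and numbers $|\tau_i|\le a$ with $\sum_i\operatorname{cost}(u_i,\tau_i)\le\gamma$.*
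2. *If the $u_i$ are orthonormal and each $\operatorname{cost}(u_i,\tau_i)\le\mu$, there are at most $r$ of them.*
3. *If the formula is not solvable, then $\sum_i\operatorname{cost}(u_i,\tau_i)\ge\gamma+\varepsilon^3$ for all orthonormal $u_1,\dots,u_r$ and all $\tau_i$.*

*Proof.* Let $\varepsilon=c\,\delta^2/r^4$ for a small absolute constant $c$. Then $\gamma+\varepsilon^3\le r^2\varepsilon^2\le\mu$. Split $\mathbb R^m$ into $r$ blocks, each a copy of $\mathbb R\times\mathbb R^d$. Define a block matrix $\Gamma$ and block diagonal matrices $\Lambda,\Omega$ by
$$
\Gamma_{ii}=I,\qquad\Gamma_{ij}=\varepsilon\begin{pmatrix}-\varepsilon^2&0\\0&C_{ij}\end{pmatrix},\qquad\Lambda_{ii}=iI,\qquad\Omega_{ii}=\begin{pmatrix}0&0\\0&\sum_{j\ne i}C_{ij}\end{pmatrix}.
$$
We have $\|\Gamma-I\|\le1/2$ and $\sum_{j\ne i}C_{ij}\succeq I$. Put
$$
E=\varepsilon^{-4}\Gamma^{1/2}\Lambda\Gamma^{-1/2},\qquad A=\tfrac12(E+E^\top),\qquad B=E^\top E+\Gamma^{-1/2}\Omega\Gamma^{-1/2}.
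$$
The norm bounds hold with $a=3r\varepsilon^{-4}$. In the coordinates $x=\Gamma^{-1/2}u$, inner products are $x^\top\Gamma x'$, and
$$
\operatorname{cost}(u,\tau)=\big\|\Gamma^{1/2}(\varepsilon^{-4}\Lambda-\tau I)x\big\|^2+x^\top\Omega x\ \ge0. \tag{6}
$$

*Part 1.* Take $w$ from Lemma 3.1. Let $x_i$ equal $h(1,\varepsilon w)$ in block $i$ and zero elsewhere, with $h=(1+\varepsilon^2\|w\|^2)^{-1/2}$. Then $x_i^\top\Gamma x_i=1$, and for $i\ne j$,
$$
x_i^\top\Gamma x_j=\varepsilon^3h^2(w^\top C_{ij}w-1)=0.
$$
With $\tau_i=i\varepsilon^{-4}$, each cost is $h^2\varepsilon^2(r-1)\le\gamma/r$.

*Part 2.* Suppose that $\operatorname{cost}(u,\tau)\le\mu$, and let $i\in[r]$ be nearest to $\varepsilon^4\tau$. By (6), the part of $x$ outside block $i$ has norm at most $2\sqrt{2\mu}\,\varepsilon^4\le\varepsilon^4$. Dropping such parts changes inner products by $O(\varepsilon^4)$.

Write block $i$ of $x$ as $(h,z)$, changing the sign of $u$ if necessary so that $h\ge0$. Then
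$$
h^2+\|z\|^2=1+O(\varepsilon^4),\qquad\|z\|^2\le\operatorname{cost}(u,\tau)\le\mu. \tag{7}
$$
Two such vectors with the same $i$ have inner product at least $1-2\mu-O(\varepsilon^4)>0$. So orthogonal vectors use different blocks.

*Part 3.* Suppose that the total cost is below $\gamma+\varepsilon^3\le r^2\varepsilon^2$. By the proof of part 2, each block is used exactly once. Number the vectors so that $x_i$ has main part $(h_i,\varepsilon w_i)$ in block $i$. By (7), $\|w_i\|\le r$ and $h_i=1+O(r^2\varepsilon^2)=1+O(\varepsilon)$.

Orthogonality gives $\varepsilon^3(w_i^\top C_{ij}w_j-h_ih_j)=O(\varepsilon^4)$, and so $w_i^\top C_{ij}w_j=1+O(\varepsilon)$. The second term of (6) gives $\sum_i\sum_{j\ne i}w_i^\top C_{ij}w_i\le r(r-1)+\varepsilon$. Therefore
$$
\sum_{i<j}(w_i-w_j)^\top C_{ij}(w_i-w_j)=O(r^2\varepsilon).
$$
It follows that $\|w_i-w_1\|=O(r\sqrt\varepsilon)$ for all $i$, and hence $w_1^\top C_{ij}w_1=1+O(r^2\sqrt\varepsilon)$ for all pairs. For small $c$ this error is at most $\delta$. By Lemma 3.1, the formula is solvable. ∎

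Fixing $\tau_i=i\varepsilon^{-4}$ turns the total cost into $\sum_iu_i^\top M_iu_i$ for explicit matrices $M_i$. So optimizing a sum of heterogeneous quadratic forms over orthonormal frames, the problem studied in [GBB22], also requires time $m^{\Omega(r^2)}$ under ETH.

**From frames to networks.** Let $d_0=2m$ and $d_L=m$. Call the hidden widths *admissible* if they are all at least $r$, and if $d_1=r$ when $L=2$. For weights $V=(V_1,\dots,V_L)$ of these shapes, define
$$
\mathcal F(V)=\|V_L\cdots V_1X_0-Y_0\|_F^2+\sum_l\|V_l\|_F^2.
$$

**Lemma 3.3.** *There are matrices $X_0,Y_0$ of operator norm $O(1)$, with $X_0$ diagonal and having two distinct diagonal entries, and numbers $F_0=O(m)$ and $\eta\in[1/\operatorname{poly}(M),1]$, with the following property for all admissible widths. If the formula is solvable, then $\min\mathcal F\le F_0$. Otherwise $\min\mathcal F\ge F_0+\eta$. These quantities can be computed to $t$ bits in time $\operatorname{poly}(M,t)$.*

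*Proof.* We take $X_0=\operatorname{diag}(\sqrt{\alpha_1}I_m,\sqrt{\alpha_2}I_m)$ and $Y_0=[B_1^{1/2}\ B_2^{1/2}]$, with $\alpha_j>0$ and $B_j\succ0$ chosen below.

*Step 1: eliminating the weights.* Let $q=1/(L-1)$, $U=V_L\cdots V_2$ and $S=UU^\top$. Minimizing the loss plus $\|V_1\|_F^2$ over $V_1$ is ridge regression, with value $\sum_j\operatorname{Tr}B_j(I+\alpha_jS)^{-1}$.

The singular values of a product are weakly log-majorized by the products of the singular values [HJ91, §3.3]. Together with the AM–GM inequality, this gives
$$
\operatorname{Tr}S^q\le\sum_i\prod_{l\ge2}\sigma_i(V_l)^{2q}\le q\sum_{l\ge2}\|V_l\|_F^2.
$$
Splitting the singular values of $U$ equally among the layers gives equality. Hence $\min\mathcal F$ is the minimum of
$$
\mathcal G(S)=\sum_{j=1}^2\operatorname{Tr}B_j(I+\alpha_jS)^{-1}+\frac1q\operatorname{Tr}S^q
$$
over $S\succeq0$ whose rank is at most the smallest hidden width.

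*Step 2: a scalar potential.* Let $g(s)=s^q/q+\sum_jb_j/(1+\alpha_js)$. We choose $b_1,b_2>0$ and $\alpha_1\ne\alpha_2$, depending only on $L$, with two properties. First, $g$ has a unique minimizer $s_*$ on $(0,\infty)$, and $\kappa:=g''(s_*)/2>0$. Second, $g_*:=g(s_*)-g(0)$ is negative if $L=2$ and zero if $L\ge3$.

For $L=2$, take $b_1=b_2=\alpha_1=1$ and $\alpha_2=2$. Then $g''>0$ and $g'(0)<0$.

For $L\ge3$, let $\psi(y)=y^{1-q}/(1+y)$. Its derivative is $y^{-q}(1-q-qy)/(1+y)^2$. So $\psi$ increases up to $y_0=L-2$ and then decreases, and $\psi''(y_0)<0$. Take $\alpha_1=1$, and take a rational $\alpha_2>1$ such that $\psi''<0$ on $[y_0/\alpha_2,\alpha_2y_0]$.

The function $\Psi(s)=\psi(s)+\psi(\alpha_2s)$ increases before $y_0/\alpha_2$, decreases after $y_0$, and has $\Psi''<0$ in between. It therefore has a unique maximizer $s_*$, which is nondegenerate. With $b_j=\alpha_j^{-q}/(q\Psi(s_*))$, we get
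$$
g(s)-g(0)=\frac{s^q}q\Big(1-\frac{\Psi(s)}{\Psi(s_*)}\Big),
$$
which has both properties.

In either case, there are constants $s_0,c_1>0$ such that for all $s>0$,
$$
g(s)-g(s_*)\ge\begin{cases}\frac\kappa2(s-s_*)^2,&|s-s_*|\le s_0,\\[2pt] c_1\min(s,1),&|s-s_*|>s_0.\end{cases} \tag{8}
$$

*Step 3: perturbing the targets.* Let $\Delta>0$ be small, and put $\xi=a\Delta$ and $f_j(s)=-\alpha_js/(1+\alpha_js)$. The ratios $f_j'/f_j=1/(s(1+\alpha_js))$ differ for $j=1,2$. So there are symmetric matrices $D_1,D_2$ of norm $O(\xi)$ for which $P(s)=f_1(s)D_1+f_2(s)D_2$ satisfies
$$
P(s_*)=\kappa\Delta^2(B-\mu I),\qquad P'(s_*)=-2\kappa\Delta A.
$$
Set $B_j=b_jI+D_j$, which is positive definite for small $\xi$. Summing over orthonormal eigenpairs $(s,u)$ of $S$ with $s>0$, we have
$$
\mathcal G(S)-\mathcal G(0)=\sum\varphi(s,u),\qquad\varphi(s,u)=g(s)-g(0)+u^\top P(s)u.
$$

Note that $\|P(s)\|=O(\xi)\min(s,1)$, that $\|P(s_*)\|=O(\xi^2)$, and that $P'$ and $P''$ have norm $O(\xi)$. By (8), there is a constant $C\ge1$ such that, for small $\xi$,
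$$
\varphi(s,u)\ge g_*\qquad\text{whenever }|s-s_*|>C\xi. \tag{9}
$$
Inside the window $|s-s_*|\le C\xi$, write $s=s_*+\Delta\tau$. Taylor's theorem gives
$$
\varphi(s,u)=g_*+\kappa\Delta^2\big(\operatorname{cost}(u,\tau)-\mu\big)+O(\xi^3). \tag{10}
$$
Choose $\Delta=c_2\varepsilon^3/(ma^3)$, with $c_2$ a small enough constant that $m$ of these error terms sum to at most $\kappa\Delta^2\varepsilon^3/4$.

*Step 4: the gap.* Put $F_*=\mathcal G(0)+rg_*+\kappa\Delta^2(\gamma-r\mu)$. If the formula is solvable, take $S=\sum_{i\le r}(s_*+\Delta\tau_i)u_iu_i^\top$, with $u_i,\tau_i$ from Lemma 3.2(1). This matrix has rank $r$, and (10) gives $\mathcal G(S)\le F_*+\kappa\Delta^2\varepsilon^3/4$.

Now suppose that the formula is not solvable, and take any feasible $S$. The terms $g_*$ in (9) and (10) sum to at least $rg_*$. Indeed, either $g_*=0$, or $L=2$ and there are at most $r$ terms.

Call an eigenpair *cheap* if it lies in the window and has cost at most $\mu$. By (9) and (10),
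$$
\mathcal G(S)\ge\mathcal G(0)+rg_*+\kappa\Delta^2\sum_{\rm cheap}(\operatorname{cost}-\mu)-\kappa\Delta^2\varepsilon^3/4.
$$
By Lemma 3.2(2), there are at most $r$ cheap eigenpairs. If there are exactly $r$, the sum is at least $\gamma+\varepsilon^3-r\mu$ by Lemma 3.2(3). If there are fewer, it is at least $\mu-r\mu\ge\gamma+\varepsilon^3-r\mu$. Thus $\mathcal G(S)\ge F_*+3\kappa\Delta^2\varepsilon^3/4$.

The lemma follows with $F_0=F_*+\kappa\Delta^2\varepsilon^3/4$ and $\eta=\kappa\Delta^2\varepsilon^3/2$. The construction uses only fixed algebraic constants, matrix arithmetic, and square roots of well-conditioned matrices, so it can be computed as claimed. ∎

**From the most probable network to the posterior.**

**Lemma 3.4.** *Fix admissible hidden widths, and let $\bar d$ be the largest. In time $\operatorname{poly}(M,\bar d)$ one can construct rational data $X,Y$ with $N\le\operatorname{poly}(M,\bar d)$, where $X$ is diagonal with two distinct diagonal entries, such that:*

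1. *A factor-2 approximation of $Z$ decides whether the formula is solvable.*
2. *A polynomial-time test on the output of any weak sampler accepts with probability at least $3/8$ if the formula is solvable, and never accepts otherwise.*

*Proof.* We have $\mathcal F(V)\ge\|V\|^2$ and $\mathcal F(0)=O(m)$. On a ball of radius $O(\sqrt m)$, the function $\mathcal F$ is $\operatorname{poly}(M)$-Lipschitz in $V$, $X_0$ and $Y_0$. Replace $F_0$ by $F_0+\eta/4$ and $\eta$ by $\eta/2$. Lemma 3.3 then remains true under all sufficiently small inverse-polynomial perturbations of $X_0$ and $Y_0$, which allows us to round the data below.

For a parameter $\beta>2$, set
$$
X=\beta^{(1-L)/2}(d_0\cdots d_{L-1})^{1/2}X_0,\qquad Y=\beta^{1/2}Y_0,\qquad W_l=(\beta/d_{l-1})^{1/2}V_l.
$$
Let $n_w$ be the number of weights. The posterior density of $V$ is proportional to $e^{-\beta\mathcal F/2}$, and
$$
Z=(\beta/2\pi)^{n_w/2}\int e^{-\beta\mathcal F/2}\,dV .
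$$
Here and in (11), $\pi$ denotes the number.

Since $\mathcal F\ge\|V\|^2$,
$$
\int_{\mathcal F\ge F_0+\eta/2}e^{-\beta\mathcal F/2}\,dV\le\pi^{n_w/2}\,e^{-(\beta-2)(F_0+\eta/2)/2}. \tag{11}
$$
If the formula is solvable, then $\mathcal F\le F_0+\eta/4$ on a cube of side $\zeta=1/\operatorname{poly}(M,\bar d)$ around a minimizer. In that case,
$$
\int e^{-\beta\mathcal F/2}\,dV\ge\zeta^{n_w}e^{-\beta(F_0+\eta/4)/2}. \tag{12}
$$
The ratio of the right sides of (11) and (12) is $(\sqrt\pi/\zeta)^{n_w}e^{F_0+\eta/2-\beta\eta/8}$. Choose $\beta=\operatorname{poly}(M,\bar d)$ so that it is at most $1/8$. If the formula is not solvable, (11) bounds the whole integral. This proves part 1.

For part 2, convert the sampler's output to the coordinates $V$, evaluate $\mathcal F$ to within $\eta/8$, and accept if the result is at most $F_0+3\eta/4$. This never happens for an unsolvable formula.

For a solvable formula, a posterior sample has $\mathcal F<F_0+\eta/2$ with probability at least $7/8$. An error of $1$ in an entry of $W_l$ is an error of $(d_{l-1}/\beta)^{1/2}$ in $V_l$. For a large enough polynomial $\beta$, these errors together change $\mathcal F$ by at most $\eta/8$. So the test accepts with probability at least $1/2-1/8$. ∎

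*Proof of Theorem 1.2 and Corollary 1.3.* Fix $r$, and let all hidden widths equal $r$. Since $k\ge r^2/16$, both $N$ and the running time of the reduction are $O_r(2^{C_1p/r^2})$, where $C_1$ depends only on $L$.

An algorithm with expected time $O(N^{cr^2})$ then takes expected time $O_r(2^{cC_1p})$. Stop it after a large constant multiple of this time, and repeat a constant number of times. By Lemma 3.4, this decides solvability with bounded error. That contradicts ETH once $cC_1<c_0$ and $C_1/r^2<c_0$, which proves Theorem 1.2.

If we instead take $r=\lceil4\sqrt p\rceil$, then $M=O(\sqrt p)$. The reduction is then polynomial and has one-sided error, so a polynomial-time weak sampler implies $\mathrm{NP}=\mathrm{RP}$.

The first half of Corollary 1.3 is Theorem 1.1. For the second half, all hidden widths tend to infinity with $m$. Since $L\ge3$, they are admissible for any fixed $r$ once $p$ is large. A polynomial-time weak sampler would therefore decide solvability in time $O_r(2^{C_2p/r^2})$ for every $r$, with $C_2$ independent of $r$. This contradicts ETH. ∎

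## 4 Conclusion

For deep linear networks of fixed depth whose narrowest layer has width $r$, exact posterior sampling and approximation of the evidence take time $N^{O(r^2)}$. Under ETH, this exponent is optimal up to a constant factor.

Three questions remain. Our proof gives the exponent $O(L^2r^2)$; can the dependence on depth be removed? The running time is polynomial in the norm of the data, and hence in the inverse noise level; can this dependence be made polylogarithmic? Finally, our hard instances are far from typical under the model. Is inference polynomial in $r$ when the labels come from a network drawn from the prior?

## A Joint moments of quadratic polynomials

The following computation is classical [Bar93, Kan08]. We record the version with linear terms, which arise in Lemma 2.3 once some coordinates are fixed.

**Lemma A.1.** *Let $q_i(y)=y^\top A_iy+b_i^\top y+c_i$ for $i=1,\dots,p$, with $A_i$ symmetric, and let $y\sim\mathcal N(0,I_d)$. All moments $\mathbb E\prod_iq_i(y)^{\alpha_i}$ with $\sum_i\alpha_i\le K$ can be computed in $\operatorname{poly}(d)\,(K+1)^{O(p)}$ arithmetic operations.*

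*Proof.* For $t\in\mathbb R^p$, put $A(t)=\sum_it_iA_i$, and define $b(t)$ and $c(t)$ in the same way. For small $t$, completing the square gives
$$
\mathbb E\,e^{\sum_it_iq_i(y)}=\det(I-2A(t))^{-1/2}\exp\!\Big(c(t)+\tfrac12b(t)^\top(I-2A(t))^{-1}b(t)\Big).
$$
The logarithm of the right side is the power series
$$
h(t)=c(t)+\sum_{j\ge1}\frac{\operatorname{Tr}\big((2A(t))^j\big)}{2j}+\frac12\sum_{j\ge0}b(t)^\top(2A(t))^jb(t),
$$
which has no constant term.

Work with polynomials in $t$ modulo terms of total degree above $K$. Each has at most $(K+1)^p$ coefficients, so one ring operation costs $(K+1)^{O(p)}$. Computing $h$, and then $e^h=\sum_{j\le K}h^j/j!$, takes $\operatorname{poly}(d,K)$ ring operations. The required moment is $\prod_i\alpha_i!$ times the coefficient of $t^\alpha$ in $e^h$. ∎
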